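# HOW MANY FAILURES DOES IT TAKE? EXPLORATION FROM FAILURE LOGS ALONE IN TABULAR AND LOW-RANK MDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A failure log shows the dominant way to fail and hides the others. Can a learner that sees nothing else drive the failure rate down to its optimum? We study finite-horizon MDPs in which the failure weight of a trajectory factorizes over steps and no state–action pair is perfectly safe. This includes exponential negative selection. The learner chooses logging policies adaptively and receives only failed episodes, with no rewards, transition log, or count of successes. We prove that the number of failures needed to come within a factor $1+\varepsilon$ of the optimal failure rate does not depend on that rate. With horizon $H$, $A$ actions, and a known finite class $\mathcal W$ of rank-$d$ models containing the truth, $\widetilde O(dAH^4\log|\mathcal W|/\varepsilon^2)$ failures suffice for any number of states. This result is information-theoretic. For tabular models with $S$ states per layer, a polynomial-time algorithm uses $\widetilde O(H^2SA/\varepsilon^2+\mathrm{poly}(S,A,H)/\varepsilon)$ failures, and the leading term is optimal up to a logarithm. Neither result assumes coverage or feature excitation. Nonadaptive collection can require exponentially many failures. Our bounds count recorded failures, not the episodes run to produce them.

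## 1 INTRODUCTION

Reliable systems are often built by deploying a controller, studying its failures, and deploying a corrected version. Failures are the expensive events in this loop, and they may be the only ones recorded. Each correction makes them rarer and exposes causes that were previously invisible. It is natural to expect that every further order of magnitude in reliability costs additional failures.

Anonymous (2027) analyzes a single log of negative demonstrations. Recovering a policy there requires a selection model, variation of the failures along the relevant reward directions, and a separate transition log that covers the chosen policy. The finite-sample guarantee takes policy occupancies as known. It scales with the inverse square of a covariance eigenvalue, which can vanish exponentially as selection becomes stronger. That paper lists adaptive collection and the joint treatment of reward and dynamics as open directions.

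We ask: *if the learner may choose what to deploy but sees only what fails, how many failures does it need to find a nearly safest policy?* Three difficulties arise. Conditioning on failure distorts the transitions, in a way that changes with the policy. Failure rates are observed only relative to one another. Finally, the causes that matter at the optimum can be arbitrarily less frequent than those that dominate the current log. We show that the answer is nevertheless independent of all these probabilities.

Our contributions, all for the factorized failure channel of Section 3, are:

- For a known finite, realizable class of low-rank models, we bound the number of failures independently of the number of states and the failure rate. The bound is linear in the rank and the number of actions (Theorem 1).
- For tabular models, we give a polynomial-time algorithm whose failure count depends only on $S,A,H,\varepsilon$ and the confidence level. We match its leading term up to a logarithm (Theorems 2 and 3).
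- We delimit these results. Logs planned in advance can require exponentially many records, as can adaptively collected successes. Expected return need not be learnable from few failures when it differs from the failure objective (Propositions 1 and 2).

Section 2 reviews earlier work. Section 3 defines the model and gives the limit of fixed logs. Section 4 states the results and explains their mechanisms. Appendix A contains the proofs.

## 2 RELATED WORK

**Negative and outcome-conditioned data.** Failed or undesirable demonstrations have been used for reward inference and avoidance (Shiarlis et al., 2016; Jang et al., 2023; Hoang et al., 2025). The closest work is Anonymous (2027), whose selection law is a special case of ours at finite horizon. Its source design is local and uses a fixed list of sources. Russo (2026) and Sarangi & Sinha (2026) study improvement over a base policy from success-conditioned and contrastive data. We seek global optimality and must explore to obtain it.

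**Restricted feedback.** Trajectory-level feedback reveals every trajectory together with an outcome (Efroni et al., 2021; Ren & Xie, 2026). If only outcomes are revealed, exponential dependence on the horizon is unavoidable (Zhuo et al., 2026). At horizon one, our feedback is a weighted form of conditional sampling (Canonne et al., 2015) and is close to Plackett–Luce winner feedback (Saha & Gopalan, 2019). In those problems the learner can compare any two items directly. In a stochastic MDP it cannot choose the state in which a comparison occurs.

**Rare losses and low-rank models.** Under exponential selection, our objective is entropic risk (Howard & Matheson, 1972). Its episode complexity is exponential in the risk parameter (Fei et al., 2020; Essakine & Vernade, 2026). Low-rank MDPs with unknown representations are learnable to additive error (Agarwal et al., 2020), and they admit small-loss bounds (Wang et al., 2023). These methods observe all episodes. We know of no earlier relative-error guarantee for low-rank MDPs whose failure count is free of the failure rate, even with all episodes observed.

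**Borrowed tools.** Our relative kernels are Doob transforms. Lemma 1 follows the pattern of information-ratio and decision–estimation arguments (Russo & Van Roy, 2016; Foster et al., 2021). Its proof uses matrix scaling (Sinkhorn, 1964) and maximum-volume bases (Awerbuch & Kleinberg, 2008). We combine it with square-root likelihood weights (Zhang, 2006). The last tabular stage uses the log-barrier exploration design of Li et al. (2024) and the $(1+1/H)$ recursion of Azar et al. (2017).

## 3 PROBLEM FORMULATION AND THE LIMIT OF FIXED LOGS

**Decision model.** States lie in disjoint finite layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H,\mathcal S_{H+1}=\{\bot\}$. There are $A\ge2$ actions. A *failure model* assigns a weight $W(s,a,s')\ge0$ to every transition between consecutive layers. We assume $\sum_{s'}W(s,a,s')>0$ for all $(s,a)$, with no quantitative lower bound.

Policies may be randomized and history-dependent. For a trajectory $\tau$, let $\pi(\tau)$ be the product of the probabilities that $\pi$ gives its actions. Define

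$$Z(\pi)=\sum_\tau\pi(\tau)\prod_{h=1}^HW(s_h,a_h,s_{h+1}),\qquad q^\pi(\tau)=\frac{\pi(\tau)\prod_hW(s_h,a_h,s_{h+1})}{Z(\pi)}.\tag{1}$$

We call $Z(\pi)$ the *failure rate* and $q^\pi$ the *failure law*. Write $Z^*=\min_\pi Z(\pi)$.

**Two instances.** Let $P$ be a transition kernel.

1. Set $W=P$ before the last step, and let $W(s,a,\bot)$ be the probability of failure at the last step. Earlier crashes can be routed through an absorbing state. Then $Z(\pi)$ is the failure probability, and $q^\pi$ is the trajectory law conditioned on failure.
2. Set $W(s,a,s')=P(s'\mid s,a)e^{-\beta r(s,a)}$ with $\beta>0$. Then $q^\pi$ is the *negative-rational* law of Anonymous (2027), with the trajectory law of $\pi$ as reference. Here $Z(\pi)=\mathbb E_\pi e^{-\beta R}$, where $R$ is the return.

**Interaction.** The learner knows the states and actions but not $W$. A *query* names a policy $\pi$ and returns one independent draw from $q^\pi$. A policy may toss private coins. Their conditional law given $\tau$ does not depend on $W$, so we may treat them as part of the record.

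**Definition 1 (Relative optimality).** *A policy is* $\varepsilon$-optimal *if $Z(\pi)\le(1+\varepsilon)Z^*$.*

Relative error is the meaningful criterion for rare failures. An additive tolerance of $\varepsilon$ accepts every policy whose failure rate is below $\varepsilon$.

Throughout, $C$ and $c_0$ are positive universal constants that may change between occurrences, and $\varepsilon,\delta\in(0,1)$.

### 3.1 What fixed logs cannot reveal

Suppose an initial coin sends the agent into one of two branches. The first has a large hazard that only a secret action sequence avoids. The second offers a choice between two very small hazards. Once the large hazard is removed, that choice changes the failure rate by a constant factor. Until then, it almost never appears in the log.

**Proposition 1 (Adaptivity is necessary).** *For $H\ge2$ and $\beta\ge3$, there is a family of negative-rational models with at most three states per layer and returns in $[0,1]$ with the following property. A learner that fixes all queries in advance needs $c_0\min\{A^{H-1},e^\beta\}$ failures to achieve $Z(\widehat\pi)\le2Z^*$ with probability $3/4$ on every member.*

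## 4 LEARNING FROM ADAPTIVELY COLLECTED FAILURES

### 4.1 Low-rank models

A failure model has *rank at most $d$* if, in each layer, the matrix $W$ with rows $(s,a)$ and columns $s'$ has rank at most $d$. If $P$ has rank at most $d$, so does its negative-rational model, for every reward and every $\beta$.

**Theorem 1 (Failure count independent of failure rate).** *Let $\mathcal W$ be a known finite class of failure models of rank at most $d$ that contains the true model. Put $\ell=\log(2|\mathcal W|/\delta)$. There is an algorithm that uses at most*

$$\frac{C\,\ell\,\big(dAH^4+\log(2\ell/\delta)\big)}{\varepsilon^2}$$

*failures and returns an $\varepsilon$-optimal policy with probability at least $1-\delta$.*

The models need not share a representation. We do not claim that the algorithm is computationally efficient.

The theorem rests on a structural fact: models that predict similar failures under every policy must largely agree on how to avoid them. Write $\mathsf h^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$, and index models by $j,k$.

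**Lemma 1 (Agree or separate).** *Let $\mu$ be a distribution on a finite set of failure models of rank at most $d$, and let $\eta\in(0,1)$. At least one of the following holds.*

*(a) Some deterministic Markov policy $\bar\pi$ satisfies $Z_j^*\ge(1-\eta)Z_j(\bar\pi)$ on a set of models of $\mu$-mass at least $1/2$.*

*(b) Some policy $\pi$ satisfies $\mathbb E_{j,k\sim\mu}\,\mathsf h^2(q_j^\pi,q_k^\pi)\ge I_0:=c_0\eta^2/(dAH^4)$.*

The proof scales the actions at each state so that, on average over models, each receives an equal share of the failures. Dangerous actions get small weights, and $\bar\pi$ takes the action with the largest weight. To explore, a query accepts each proposed deviation with probability equal to its relative weight and otherwise returns to $\bar\pi$. Deviations then remain visible without swamping the log, however dangerous they are.

**Corollary 1 (Linear rewards).** *Consider the negative-rational channel with known $\beta$. Suppose $P$ lies in a known finite class $\mathcal P$ of kernels of rank at most $d$. Suppose rewards are linear in known features, so that $R(\tau)=\theta^\top\Phi(\tau)$, with $\theta\in\mathbb R^p$, $\|\theta\|_2\le1$ and $\|\Phi(\tau)\|_2\le B$. Then $\widetilde O(dAH^4(p+\log|\mathcal P|)/\varepsilon^2)$ failures suffice for an $\varepsilon$-optimal policy with probability $1-\delta$. Here $\widetilde O$ hides logarithms of the displayed quantities, $1/\delta$ and $2+\beta B$.*

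Selection strength thus enters only through logarithms, and no covariance lower bound is needed.

### 4.2 Tabular models

The tabular class is infinite, and discretizing it would introduce the range of the weights. A different argument avoids this dependence and gives an efficient algorithm.

**Theorem 2 (Efficient tabular recovery).** *Suppose each layer has at most $S$ states, and put $L=\log(2SAH/\delta)$. There is an algorithm that, for every failure model, uses at most*

$$C\left(\frac{H^2SA\,L}{\varepsilon^2}+\frac{S^5A^3H^{12}L^2}{\varepsilon}\right)$$

*failures and returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. Its running time is polynomial in $S,A,H,1/\varepsilon$ and $L$.*

The algorithm is a restricted form of policy iteration. Counting multiplicative improvements would give a bound that grows with $\log(1/Z^*)$. We instead abandon an action only when the data certify that later improvements cannot reduce its failure rate by more than a fixed polynomial factor. Each action can then be abandoned only polynomially many times. When no such switch remains, the relevant actions have comparable failure rates, and one further log suffices.

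**Theorem 3 (The leading term is necessary).** *Let $H\ge2$ and $\varepsilon\le1/8$. Suppose an adaptive algorithm uses at most $n$ failures and returns an $\varepsilon$-optimal policy with probability $3/4$ on every model with at most $S$ states per layer. Then $n\ge c_0H^2SA/\varepsilon^2$.*

### 4.3 Discussion: return and the sign of the data

Let $J(\pi)=\mathbb E_\pi R$ and $J^*=\max_\pi J(\pi)$ in the negative-rational channel. An $\varepsilon$-optimal policy controls expected return in two cases.

- With deterministic dynamics, $Z^*=e^{-\beta J^*}$, so Jensen's inequality gives $J(\widehat\pi)\ge J^*-\varepsilon/\beta$.
- With returns in $\{0,1\}$, we have $Z=1-(1-e^{-\beta})J$, so $J(\widehat\pi)\ge J^*-\varepsilon/(1-e^{-\beta})$.

For $\beta\ge1$, polynomially many failures therefore solve every tabular task with binary returns. The next result marks two limits of this conclusion.

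**Proposition 2 (Successes and general returns).** *For $H\ge2$ and $\beta\ge3$, each statement holds for some family of MDPs with at most three states per layer. Both apply to adaptive learners that must succeed with probability $3/4$ on every member.*

*(a) With binary returns and draws from the positive channel, which tilts by $e^{\beta R}$, achieving $J(\widehat\pi)>J^*-1/4$ requires $c_0\min\{A^{H-1},e^\beta\}$ queries.*

*(b) With returns in $\{0,\frac12,1\}$ and draws from the negative channel, achieving $J(\widehat\pi)\ge J^*-1/16$ requires $c_0e^{\beta/2}$ queries.*

## 5 CONCLUSION

When failure weights factorize and the learner controls deployment, it can create the excitation and coverage that a fixed log must be assumed to have. In tabular models and finite low-rank classes, the number of failures needed does not grow with the reliability sought.

The waiting time does grow: when $Z$ is a probability, a query takes $1/Z(\pi)$ episodes on average. Efficient low-rank algorithms, the optimal low-rank rate, and selection rules that do not factorize remain open. The lower-order term in Theorem 2 is large, so our tabular bounds match only for small $\varepsilon$.

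## A PROOFS

We first record an identity used in both upper bounds. Other notation is local to each subsection.

For a nonnegative kernel $T$, write $(Tf)(s,a)=\sum_{s'}T(s,a,s')f(s')$. For a Markov policy $\sigma$, let $m_T^\sigma(s)$ be the sum of $\prod\sigma T$ over paths from $s_1$ to $s$. Put $m_T^\sigma(s,a)=m_T^\sigma(s)\sigma(a\mid s)$. Sums over $s$ exclude $\bot$.

For Markov $\pi$, define $V^\pi(\bot)=1$, $Q^\pi=WV^\pi$ and $V^\pi(s)=\sum_a\pi(a\mid s)Q^\pi(s,a)$. Define $V^*,Q^*$ with a minimum over actions. All these values are positive, and $Z(\pi)=V^\pi(s_1)$. By backward induction, a deterministic Markov policy attains $Z^*=V^*(s_1)$.

The *relative kernel* of $\pi$ is

$$K^\pi(s,a,s')=W(s,a,s')\,V^\pi(s')/V^\pi(s).$$

Along any path from $s_1$ to $s$, the factors telescope:

$$\prod K^\pi=\Big(\prod W\Big)\,V^\pi(s)/Z(\pi).\tag{2}$$

Thus $\prod K^\pi$ is the failure mass of taking that path and then following $\pi$, in units of $Z(\pi)$.

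### A.1 Proof of Lemma 1

We construct $\bar\pi$ and show that local disagreement between models is visible in suitable queries. We then bound the suboptimality of $\bar\pi$ by that disagreement. Assume that (b) fails. All model indices are independent draws from $\mu$.

**Step 1: balancing the actions.** We define $\bar\pi$ backward through the layers. At state $s$, the values $Q_j^{\bar\pi}(s,a)>0$ are already determined. The function

$$x\mapsto\mathbb E_j\log\sum_ae^{x_a}Q_j^{\bar\pi}(s,a)$$

is coercive on $\{\sum_ax_a=0\}$. At a minimizer its partial derivatives are equal, and they sum to one, so each is $1/A$. Set $\alpha(s,a)=\exp(x_a-\max_bx_b)\in(0,1]$, and choose $\bar\pi(s)$ with $\alpha(s,\bar\pi(s))=1$.

Define

$$T_j=\alpha K_j^{\bar\pi},\qquad t_j=T_j\mathbf 1,\qquad\lambda_j(s)=\sum_at_j(s,a),\qquad p_j(a,s'\mid s)=\frac{T_j(s,a,s')}{\lambda_j(s)}.$$

Since $t_j(s,\bar\pi(s))=1$, the action marginal satisfies $p_j(\bar\pi(s)\mid s)=1/\lambda_j(s)$. The choice of $\alpha$ gives $\mathbb E_jp_j(a\mid s)=1/A$. Hence $\bar T=A\,\mathbb E_jp_j$ is a stochastic kernel. Put

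$$D_j(s)=\mathbb E_k\,\mathsf h^2\big(p_j(\cdot\mid s),p_k(\cdot\mid s)\big),\qquad g_j(s)=\lambda_j(s)D_j(s).$$

Convexity gives $\mathsf h^2(p_j,\mathbb E_kp_k)\le D_j$. The triangle inequality gives $\mathbb E_jD_j\le4D_k$ for every $k$.

**Step 2: estimates at one state.** Suppress $s$, and let $x_j=\sqrt{AD_j}$. Passing to action marginals gives $|\sqrt{Ap_j(a)}-1|\le x_j$. In particular, $p_j(a)\ge4/A$ implies $D_j\ge p_j(a)/4$. It follows that

$$\min\{1,AD_j\}\le4g_j.\tag{3}$$

This is immediate if $\lambda_j\ge A/4$. Otherwise, the implication applied to $a=\bar\pi(s)$ gives $g_j\ge1/4$.

Suppose $x_j\le1/4$. Cauchy–Schwarz gives $\|Ap_j(a,\cdot)-\bar T(a,\cdot)\|_1\le x_j(2+x_j)$. Since $T_j=Ap_j/(Ap_j(\bar\pi(s)))$,

$$\|T_j(a,\cdot)-\bar T(a,\cdot)\|_1\le x_j(2+x_j)+(1+x_j)^2\big((1-x_j)^{-2}-1\big)\le8x_j.\tag{4}$$

For every value of $x_j$, we have

$$t_j(a)\le1+1/H+64Hg_j.\tag{5}$$

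If $x_j\le1/4$, this follows from (4), the bound $8x_j\le1/H+16Hx_j^2$, and (3). If $x_j>1/4$, then $t_j(a)=\lambda_jp_j(a)\le\lambda_j\max\{4D_j,4/A\}\le64g_j$.

Define the substochastic kernel $T'_k=T_k/\max\{1,t_k\}$ and the error

$$\xi_{jk}(s)=\max_a\Big[1-\sum_{s'}\min\{T_j,T'_k\}(s,a,s')\Big]\in[0,1].$$

If $x_j,x_k\le1/4$, then (4) shows that each row of $T'_k$ is within $16x_k$ of the corresponding row of $\bar T$. Hence $\xi_{jk}\le8x_j+16x_k$. This last bound is trivial in the other cases. Using $\mathbb E_jD_j\le4D_k$ and (3),

$$\mathbb E_j\,\xi_{jk}(s)^2\le C\min\{1,AD_k(s)\}\le Cg_k(s).\tag{6}$$

**Step 3: the queries.** Given a deterministic Markov policy $\sigma$, define the following policy.

- Draw $h$ uniformly from $\{1,\dots,H\}$.
- Propose $\sigma(s)$ at steps before $h$, and propose a uniform action at step $h$.
- Accept and play a proposal $a$ at $s$ with probability $\alpha(s,a)$.
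- From the first rejection onward, and in any case after step $h$, follow $\bar\pi$.

Call the episode a *probe* if the proposal at step $h$ is reached and accepted.

Write $m_k=m_{T_k}^\sigma$ and $\Gamma_k^\sigma=\sum_sm_k(s)g_k(s)$. Measure failure mass under model $k$ in units of $Z_k(\bar\pi)$. By (2), a probe at $s$ with transition $(a,s')$ has mass $m_k(s)T_k(s,a,s')/(HA)$. Rejection at $s$ has mass at most $m_k(s)$.

By (5), the sum of $m_k$ over any layer is at most $e(1+64H\Gamma_k^\sigma)$. Using (5) again for the probes, the total failure mass is at most $CH(1+H\Gamma_k^\sigma)$. Therefore

$$\mathbb E_{q_k}\big[\mathbf 1_{\rm probe}D_k(s_h)\big]\ge\frac{\Gamma_k^\sigma}{CAH^2(1+H\Gamma_k^\sigma)}\ge\frac{\min\{\Gamma_k^\sigma,1/H\}}{CAH^2}.\tag{7}$$

Let $X$ be the probed state, or a dummy symbol if there is no probe. Under model $j$, the transition out of $X=s$ has law $p_j(\cdot\mid s)$. Consider the intermediate law that draws $X$ as in model $k$ and the transition as in model $j$. The triangle inequality through this law, followed by data processing, gives

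$$\mathbb E_{q_k}\big[\mathbf 1_{\rm probe}\,\mathsf h^2(p_j(\cdot\mid s_h),p_k(\cdot\mid s_h))\big]\le4\,\mathsf h^2(q_j,q_k).$$

Average over $j,k$ and use (7). Since (b) fails, every deterministic Markov $\sigma$ satisfies

$$\mathbb E_k\min\{\Gamma_k^\sigma,1/H\}\le CAH^2I_0.\tag{8}$$

**Step 4: using the rank.** Let $\sigma_j$ be a deterministic Markov optimum of model $j$. Let $y_{ik}$ be the vector $m_{T'_k}^{\sigma_i}$ on nonterminal states. Since $\alpha\le1$, identity (2) gives, for every $k$,

$$\frac{Z_j^*}{Z_j(\bar\pi)}\ge m_{T_j}^{\sigma_j}(\bot)\ge m_{\min\{T_j,T'_k\}}^{\sigma_j}(\bot)\ge1-\langle y_{jk},\xi_{jk}\rangle.$$

The last step sums the mass lost at each state by the substochastic kernel $\min\{T_j,T'_k\}$. Since $\|y_{jk}\|_1\le H$, the gap $\Delta_j=1-Z_j^*/Z_j(\bar\pi)$ satisfies

$$\Delta_j^2\le H\langle y_{jk},\xi_{jk}^2\rangle.\tag{9}$$

The kernel $T'_k$ is obtained from $W_k$ by rescaling rows and columns. For fixed $k$, the vectors $y_{ik}$ therefore lie in a space of dimension at most $dH$.

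Draw $i_1,\dots,i_r$ with $r=4dH$. Among $y_{jk},y_{i_1k},\dots,y_{i_rk}$, choose a basis of their span with maximum volume. By Cramer's rule, every remaining vector is a combination of the basis with coefficients in $[-1,1]$. Hence at most $dH$ of these $r+1$ vectors fail to be such a combination of the others.

By exchangeability, $y_{jk}$ is one of those exceptions with probability at most $1/4$. Otherwise, nonnegativity gives $\langle y_{jk},\xi_{jk}^2\rangle\le\sum_l\langle y_{i_lk},\xi_{jk}^2\rangle$. With (9),

$$\begin{aligned}\Pr(\Delta_j>\eta)&\le\tfrac14+r\,\mathbb E_{i,j,k}\min\{1,H\langle y_{ik},\xi_{jk}^2\rangle/\eta^2\}\\&\le\tfrac14+r\,\mathbb E_{i,k}\min\{1,CH\Gamma_k^{\sigma_i}/\eta^2\}\\&\le\tfrac14+\frac{CrH}{\eta^2}\,\mathbb E_{i,k}\min\{\Gamma_k^{\sigma_i},1/H\}\le\tfrac14+\frac{CdAH^4I_0}{\eta^2}.\end{aligned}$$

The second line uses Jensen's inequality in $j$, then (6) and $T'_k\le T_k$. The last step uses (8). For a small enough constant in $I_0$, the result is at most $1/2$, which proves (a). □

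### A.2 Proof of Theorem 1

We apply Lemma 1 repeatedly to produce a short list containing a good policy. We then compare the listed policies directly.

Set $\eta=\varepsilon/8$. Initially every model is active. Give model $j$ the weight $w_j=\prod_t\sqrt{q_j^{\pi_t}(\tau_t)}$, where the product is over past queries. Let $\mu$ be proportional to these weights on the active models.

If (a) holds, add $\bar\pi$ to the list and deactivate the models for which its inequality holds. Otherwise, make one query supplied by (b). Stop when no active model has positive weight, or when

$$F:=2^{\#\text{list additions}}(1-I_0/8)^{-\#\text{queries}}\ge2|\mathcal W|/\delta.$$

There are at most $8\ell/I_0+1$ queries and at most $3\ell$ list additions.

Let $*$ denote the true model, and put $Y=\sum_{j\text{ active}}w_j/w_*$. A list addition at least halves $Y$. A query multiplies its conditional expectation by

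$$1-\tfrac12\mathbb E_j\mathsf h^2(q_j,q_*)\le1-I_0/8,$$

because $\mathbb E_{j,k}\mathsf h^2(q_j,q_k)\le4\,\mathbb E_j\mathsf h^2(q_j,q_*)$. Thus $YF$ is a nonnegative supermartingale starting at $|\mathcal W|$.

If the true model is active at termination, then $Y\ge1$ and $F\ge2|\mathcal W|/\delta$. This has probability at most $\delta/2$. Otherwise, some listed policy has failure rate at most $Z^*/(1-\eta)$.

Scan the list while keeping an incumbent $\pi$. For each challenger $\pi'$, query the fair mixture of the two policies. A failure comes from $\pi'$ with probability $Z(\pi')/(Z(\pi)+Z(\pi'))$. With $C\varepsilon^{-2}\log(12\ell/\delta)$ queries per comparison, all these probabilities are estimated within $\varepsilon/64$, except with probability $\delta/2$.

Replace the incumbent when the estimate is below $1/2-\varepsilon/64$. The incumbent's failure rate then never increases, and after each comparison it is at most $(1+\varepsilon/7)Z(\pi')$. Finally, $(1+\varepsilon/7)/(1-\varepsilon/8)\le1+\varepsilon$. □

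**Proof of Corollary 1.** For a budget $n\ge4/\varepsilon$, cover the unit ball at radius $1/(3n\beta B)$ with at most $(1+6n\beta B)^p$ points. Apply Theorem 1 with $(\varepsilon/2,\delta/2)$ to the product of this cover and $\mathcal P$. A budget of the stated order exceeds the number of queries required.

Replacing $\theta$ by its nearest cover point changes every trajectory weight by a factor in $[e^{-1/(3n)},e^{1/(3n)}]$. The probability of any transcript therefore changes by a factor at most $e^{2/3}<2$. Ratios of failure rates change by a factor at most $e^{2/(3n)}$, and $(1+\varepsilon/2)e^{2/(3n)}\le1+\varepsilon$. □

### A.3 Proof of Theorem 2

The algorithm alternates between surveying the current policy and switching one action. When it stops, it collects a final log on a restricted set of actions.

Put $N=HSA$, $\kappa=1/(32H^2)$ and $M=\lceil C_1S^3AH^8L/\varepsilon\rceil$, where $C_1$ is a sufficiently large constant. The proof uses $\mathrm{poly}(S,A,H)$ concentration events. With suitable constants multiplying $L$, they all hold with probability at least $1-\delta$. We argue on that event. Outside it, the algorithm is stopped at the stated budget.

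Start from any deterministic Markov policy. For the current policy $\pi$, write

$$K=K^\pi,\qquad c=K\mathbf 1=Q^\pi/V^\pi,\qquad\nu=K/c,\qquad T=\min\{1,c\}\,\nu.$$

Here $\nu$ is stochastic, $T\le\min\{K,\nu\}$, and $c(s,\pi(s))=1$. We build a kernel $0\le U\le T$ layer by layer. Write $\rho(s)=\max_\sigma m_U^\sigma(s)$, which depends only on earlier layers.

**Step 1: making a state visible.** Fix $(z,a)$ with $\rho(z)>0$, and let $\theta=\rho(z)/(2H)$. On the layer of $z$, set $f=\mathbf 1_{\{z\}}$. On earlier layers, set $f(s)=\max_b(Uf)(s,b)$ if this is at least $\theta$, and set $f(s)=0$ otherwise. Thresholding loses at most $\theta$ per layer, so $f(s_1)\ge\rho(z)/2\ge\theta$.

Consider the policy that plays a maximizing action while $f>0$, and switches permanently to $\pi$ at the first state with $f=0$. If it reaches $z$ without switching, it *probes*: it tosses a fair coin, plays $a$ on heads and $\pi(z)$ on tails, and then follows $\pi$. We claim that its failure law satisfies

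$$\Pr(\text{probe})\ge\theta/2=\rho(z)/(4H).\tag{10}$$

Start this policy at $s$, before any switch. Let $E(s)$ be the failure mass of probes minus $\theta/2$ times the total failure mass, divided by $V^\pi(s)$. We show by backward induction that $E(s)\ge(f(s)-\theta)/2$.

If $f(s)=0$, equality holds. At $z$, we have $E(z)=(1-\theta/2)(1+c(z,a))/2\ge(1-\theta)/2$. At any other state, evaluate the kernels at the chosen action. Then $\nu f\ge Tf\ge f(s)\ge\theta$, so

$$E(s)=c\,\nu E\ge\tfrac12c\,(\nu f-\theta)\ge\tfrac12\min\{1,c\}(\nu f-\theta)\ge\tfrac12(f(s)-\theta).$$

Hence $E(s_1)\ge0$, which is (10).

**Step 2: the survey.** Given a probe, heads has probability $x=c/(1+c)$. Heads followed by $s'$ has probability $p(s')=c\,\nu(s')/(1+c)$. Therefore

$$T(z,a,s')=p(s')/\max\{x,1-x\}.$$

Let $n_z=\lfloor M\rho(z)/(8H)\rfloor$, and let $C_2$ be a large constant. If $n_z<C_2L/\kappa$, set $U(z,\cdot,\cdot)=0$ and $\iota(z)=1$.

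Otherwise, set $\iota(z)=C_2L/(\kappa n_z)$ and make $M$ queries for each action. By (10) and a Chernoff bound, each batch contains at least $n_z$ probes. Use the first $n_z$ to form plug-in estimates $\widehat x$ and $\widehat T$. The denominator above is at least $1/2$, so Bernstein's inequality gives, entrywise,

$$|\widehat T-T|\le C\big(\sqrt{TL/n_z}+L/n_z\big)\le\kappa T/4+\iota(z)/3.$$

Set $U=(\widehat T-\iota(z)/3)_+/(1+\kappa/4)$.

A full survey uses at most $NM$ failures. At every state $s$, it gives

$$U\le T\le(1+\kappa)U+\iota(s),\qquad\rho(s)\iota(s)\le\omega:=\frac{16C_2HL}{\kappa M}.\tag{11}$$

Call $s$ *accurate* if $S\iota(s)\le\kappa$. At an accurate state, $T\mathbf 1\le U\mathbf 1+2\kappa$. Also $n_s\ge C_2L/\kappa^2$ there, so $|\widehat x-x|\le\kappa$.

Put $\rho_1=S^2\omega/\kappa^2$. Choosing $C_1$ large makes $N\rho_1$ at most any prescribed constant multiple of $\varepsilon$. For every Markov $\sigma$,

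$$m_T^\sigma\le2m_U^\sigma+\rho_1.\tag{12}$$

To see this, split $T$ into $\min\{T,(1+\kappa)U\}$ and a remainder. Paths that never use the remainder contribute at most $(1+\kappa)^Hm_U^\sigma\le2m_U^\sigma$. Paths that first use it at $z$ contribute at most $2\rho(z)S\iota(z)$, since $T$ is substochastic. Summing over $z$ gives at most $2S^2H\omega\le\rho_1$.

**Step 3: the switching rule.** Compute $u(\bot)=1$ and $u(s)=\min_a(Uu)(s,a)$. Since $U\le K$, backward induction gives

$$u\le V^*/V^\pi,\qquad(Uu)(s,a)\le Q^*(s,a)/V^\pi(s).\tag{13}$$

Look for an accurate state $s$ and an action $a$ with

$$(U\mathbf 1)(s,a)<1-3\kappa\qquad\text{and}\qquad(Uu)(s,\pi(s))\ge\kappa.\tag{14}$$

If there is such a pair, set $\pi(s)=a$ and survey again with fresh data. Otherwise, go to Step 4.

The first condition implies $c(s,a)<1-\kappa$. A switch therefore multiplies $V^\pi(s)$ by at most $1-\kappa$ and increases no value. By (13), the second condition implies that whenever an action $a'$ is abandoned at $s$,

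$$Q^*(s,a')\le V^\pi(s)\le Q^*(s,a')/\kappa.$$

Each pair $(s,a')$ is thus abandoned at most $1+\kappa^{-1}\log(1/\kappa)$ times. There are at most $CNH^2\log(2H)$ surveys. Together they use at most $CS^5A^3H^{12}L^2/\varepsilon$ failures.

**Step 4: restricting the actions.** From now on, $\pi$ and $U$ are those of the last survey. Every accurate state satisfies

$$1-u(s)\le3\kappa+\max_a\big(U(1-u)\big)(s,a).\tag{15}$$

If all rows of $U$ at $s$ sum to at least $1-3\kappa$, this follows from the definition of $u$. Otherwise, the second condition in (14) fails. Since $(U\mathbf 1)(s,\pi(s))\ge1-2\kappa$, the right side of (15) is then at least one.

Let $\psi(s)$ be the maximum, over policies, of the $U$-mass of paths from $s$ to a first inaccurate state. In particular, $\psi(s)=1$ if $s$ is inaccurate. Iterating (15) gives $1-u\le3\kappa H+\psi$.

By (11), an inaccurate state $z$ has $\rho(z)\le S\omega/\kappa$. Concatenating a policy that reaches $s$ with one that continues to $z$, and summing over $z$, gives $\rho(s)\psi(s)\le S^2H\omega/\kappa$.

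Let $\mathcal G=\{s:\rho(s)\ge\rho_1\}$, which contains $s_1$. On $\mathcal G$ we have $\psi\le\kappa H<1$. Its states are therefore accurate and satisfy

$$V^*(s)/V^\pi(s)\ge u(s)\ge1-1/(8H).\tag{16}$$

For $s\in\mathcal G$ and an optimal action $a^*$, (13) gives

$$\frac1{c(s,a^*)}\ge\frac{Q^*(s,a^*)}{Q^\pi(s,a^*)}=\big(\nu\,(V^*/V^\pi)\big)(s,a^*)\ge(Uu)(s,a^*)\ge1-\frac1{8H}.$$

Hence $c(s,a^*)\le1+1/(7H)$ and $x(s,a^*)\le1/2+1/(28H)$.

At $s\in\mathcal G$, call $a$ *allowed* if $\widehat x(s,a)\le1/2+1/(14H)$. Outside $\mathcal G$, allow only $\pi(s)$. Since $|\widehat x-x|\le\kappa$ on $\mathcal G$, both $a^*$ and $\pi(s)$ are allowed there. Every allowed action has $x\le1/2+1/(9H)$, hence $c\le1+1/H$ and $K\le(1+1/H)T$.

Every policy $\sigma$ that is Markov and uses allowed actions satisfies

$$7/8\le V^\sigma/V^\pi\le e.\tag{17}$$

The upper bound follows from $c\le1+1/H$. The lower bound follows from (16) on $\mathcal G$. Elsewhere it follows by backward induction, because the only allowed row of $K$ is stochastic.

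Let $V^\circ$ be the optimal value over allowed actions, and let $Z^\circ=V^\circ(s_1)$. Consider following an optimal policy until the first state outside $\mathcal G$, and then following $\pi$. This uses only allowed actions. By (2) and (12), each exit state contributes failure mass at most $3e\rho_1Z(\pi)$. Since $Z(\pi)\le8Z^*/7$,

$$Z^\circ\le(1+CN\rho_1)Z^*.\tag{18}$$

**Step 5: the final log.** All policies in this step are Markov and use allowed actions. Their vectors $m_U^\sigma(s,a)$ form a polytope described by flow equations. Maximize the sum of the logarithms of those coordinates that are not identically zero.

First-order optimality shows that the maximizer $m^*$ satisfies $\sum m_U^\sigma/m^*\le N$ for all $\sigma$. It also shows that a feasible point within $1/6$ of the maximum has coordinate ratios $t_i$ to $m^*$ with $\sum_i(t_i-1-\log t_i)\le1/6$. Each such ratio is at least $1/2$. Convex programming therefore finds, in polynomial time, a policy $b$ with

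$$\sum_{s,a}m_U^\sigma(s,a)/m_U^b(s,a)\le2N\quad\text{for all }\sigma,\tag{19}$$

where $0/0=0$. Make $b$ uniform at states of zero mass, so that it is positive on all allowed actions.

Collect $n$ failures from $b$, and write $G=K^b$. By (2), these are independent paths of the Markov chain with step probabilities $b(a\mid s)G(s,a,s')$. By (2), (12) and (17),

$$m_U^\sigma/4\le m_G^\sigma\le C(m_U^\sigma+\rho_1).\tag{20}$$

Put $v^\sigma=V^\sigma/V^b$ and $v^\circ=V^\circ/V^b$. These satisfy the Bellman recursions with kernel $G$. By (17), both $v^\sigma$ and $Gv^\sigma$ lie in $[0,4]$ on allowed actions. In particular, $G\mathbf 1\le4$.

Let $n'_s$ be the number of visits to $s$. Estimate $G(s,a,s')$ by the count of that transition divided by $n'_sb(a\mid s)$, using zero if $n'_s=0$. Call this estimate $\widehat G$. Compute

$$\widehat v(\bot)=1,\qquad\widehat Q=\min\{4,\widehat G\widehat v\},\qquad\widehat v(s)=\min_{a\text{ allowed}}\widehat Q(s,a),$$

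and return a greedy policy $\widehat\pi$.

Let $k(s,a)=n\,m_U^b(s,a)$. If $k\ge CL$, then (20) and a Chernoff bound give $n'_sb(a\mid s)\ge k/8$. Conditional on $n'_s$, the transitions out of $s$ are independent. Bernstein's inequality then gives

$$|(\widehat G-G)v^\circ|\le C\sqrt{L/k},\qquad|\widehat G-G|\le G/H+CHL/k\quad\text{entrywise}.\tag{21}$$

Define $\xi=\min\{4,C(\sqrt{L/k}+SHL/k)\}$, with $C$ large enough that $\xi=4$ on the pairs not covered by (21). Define $\zeta(\bot)=0$ and

$$\zeta(s)=\max_{a\text{ allowed}}\big[\xi+(1+1/H)G\zeta\big](s,a).$$

We claim that $|\widehat v-v^\circ|\le\zeta$ and $v^{\widehat\pi}-\widehat v\le\zeta$. Assume both on the next layer. If $\xi(s,a)<4$, write $\widehat v=v^\circ+(\widehat v-v^\circ)$ and apply (21) to get

$$|(\widehat G-G)\widehat v|\le\xi+G\zeta/H.$$

Both $|\widehat Q-Gv^\circ|$ and $Gv^{\widehat\pi}-\widehat Q$ are then at most $\xi+(1+1/H)G\zeta$. Clipping preserves these bounds because $Gv^\circ,Gv^{\widehat\pi}\le4$. The bounds are trivial if $\xi(s,a)=4$. This completes the induction.

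Thus $Z(\widehat\pi)-Z^\circ\le2\zeta(s_1)Z(b)\le8\zeta(s_1)Z^*$. Unroll $\zeta$, and apply (20), (19), and Cauchy–Schwarz with $\sum m_U^\sigma\le H$:

$$\zeta(s_1)\le C\max_\sigma\sum_{s,a}m_U^\sigma\,\xi+CN\rho_1\le C\left(\sqrt{\frac{HNL}n}+\frac{SHNL}n+N\rho_1\right).$$

Take $n=\lceil C(HNL/\varepsilon^2+SHNL/\varepsilon)\rceil$. Together with (18), this gives $Z(\widehat\pi)\le(1+\varepsilon)Z^*$. The computation consists of counting, polynomially many backward recursions, and one convex program. □

### A.4 Proof of Theorem 3

We hide one slightly safer action at each state and show that no query can concentrate the failures on a few states.

Give layers $2,\dots,H$ exactly $S$ states, and let every action lead to a uniform state of the next layer. For each state $s$ in these layers, draw an action $x_s$ uniformly and independently. Multiply its transition weights by $e^{-\Delta}$, where $\Delta=8\varepsilon/(H-1)$. Then $Z^*=e^{-8\varepsilon}$.

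Let $\widehat\pi(a\mid s)$ be the probability that the output policy plays $a$, given a visit to $s$ under the uniform dynamics. Let $f\in[0,1]$ be the average of $1-\widehat\pi(x_s\mid s)$ over these states. Jensen's inequality gives $Z(\widehat\pi)\ge e^{8\varepsilon f}Z^*$. An $\varepsilon$-optimal output must therefore have $f\le1/8$.

Fix $s$ and all the other hidden actions. Let $\mathbb P_a$ be the transcript law when $x_s=a$. Let $\mathbb P_0$ be the law when no action at $s$ is safer. Suppose a query's failure visits $(s,a)$ with probability $p$ under $\mathbb P_0$. That query contributes

$$\Delta p+\log\big(1-p(1-e^{-\Delta})\big)\le p\Delta^2/2$$

to $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)$. Since $\Delta(H-1)\le1$, every query's failure visits $s$ with probability at most $e/S$. The chain rule gives

$$\frac1A\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac{en\Delta^2}{2SA}.$$

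If $n\le SA/(16e\Delta^2)$, Pinsker's inequality gives $\mathbb E\,\widehat\pi(x_s\mid s)\le1/A+1/8\le5/8$. Hence $\mathbb Ef\ge3/8$, and so $\Pr(f>1/8)\ge2/7>1/4$. The algorithm fails its guarantee on some instance. □

### A.5 Proofs of Propositions 1 and 2

In each construction, one branch dominates the log while the necessary information lies in the other.

From $s_1$, a fair coin leads to a *free* branch or a *lock* branch. The free branch has one state per layer. The lock branch starts open and remains open exactly while the actions match a code $x\in\{1,\dots,A\}^{H-1}$. Rewards are paid at the last step. Put $m=A^{H-1}$.

Let $p_x(\pi)$ be the probability that $\pi$ completes code $x$, given the lock branch. The observed states are the same for every code while the lock stays open. Hence $\sum_xp_x(\pi)=1$.

**Proof of Proposition 1.** Draw $x$ and $y\in\{1,2\}$ uniformly. Give the lock return $1$ if completed and $0$ otherwise. Give the free branch return $1$ if its last action is $y$, and $1-\beta^{-1}\log9$ otherwise.

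Then $Z^*=e^{-\beta}$. A policy with $Z\le2Z^*$ must play $y$ with probability at least $3/4$ in the free branch, so it identifies $y$.

Condition on the $n$ queries. For all but at most $n$ codes, every query has $p_x\le1/2$ and hence $Z\ge1/4$. For such a code, each failure lies in the free branch with probability at most $18e^{-\beta}$. Its law within the lock branch does not depend on $y$. The success probability is therefore at most $1/2+n/m+18ne^{-\beta}$. □

**Proof of Proposition 2.** For (a), draw $x$ uniformly. Give return $1$ to the free branch and the completed lock, and return $0$ otherwise. Then $J=(1+p_x)/2$, so success requires $p_x(\widehat\pi)>1/2$.

A positive draw lies in the lock branch with probability at most $p_x+e^{-\beta}$. Couple the learner with a run whose draws are all conditioned on the free branch. That run is independent of $x$, so it succeeds with probability at most $1/m$. The two runs differ with probability at most $n/m+ne^{-\beta}$. Since $m\ge2$, success probability $3/4$ requires $n\ge\min\{m,e^\beta\}/8$.

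For (b), give the entire lock branch return $0$. In the free branch, give a uniformly drawn last action $y\in\{1,2\}$ return $1$, and give the other actions return $1/2$. A policy within $1/16$ of $J^*$ plays $y$ with probability at least $3/4$, so it identifies $y$.

Under any query, a failure lies in the free branch with probability at most $e^{-\beta/2}$. Coupling with a run conditioned on the lock branch bounds the success probability by $1/2+ne^{-\beta/2}$. □
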